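# Bounds on the Number of Switchings in Mayer Problems for Scalar Higher Order Polyhedral Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the changes of the active inequality along optimal trajectories of the Mayer problem for a scalar $s$-th order differential inclusion given by $m$ linear inequalities with constant coefficients. The trajectory is assumed to stay in the interior of the domain of the inclusion and not to end at an unconstrained minimum of the cost. For fixed $s$ and bounded normalized coefficients, the largest possible number of switchings from one given inequality to another has exact order $m^{\lfloor s/3\rfloor}$. The largest possible total number lies between constant multiples of $m^{\lfloor s/3\rfloor+1}$ and $m^{\lfloor s/3\rfloor+2}$, and the lower exponent is exact for $s=1,2,3,4,6$. The lower bounds are attained by unique optimal trajectories of inclusions whose dependence on the state is arbitrarily weak. Every Euler-Lagrange multiplier of these trajectories jumps at each of the switchings constructed.

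*2020 Mathematics Subject Classification.* 49K21, 34A60, 49J30.

*Keywords.* Polyhedral, Higher-order, Differential inclusions, Switchings, Euler-Lagrange.

## 1. Introduction

We study the following problem, labeled $(PC)$, for a scalar polyhedral differential inclusion (*PDFI*) of order $s\ge1$:

$$\text{minimize}\quad \varphi_0(z(1)),\qquad z=(x,x',\dots,x^{(s-1)}),\tag{1}$$

$(PC)$ subject to

$$x^{(s)}(t)\in F(z(t))\quad\text{a.e. }t\in[0,1],\qquad z(0)=z^0,\tag{2}$$

$$F(z)=\Big\{v\in\mathbb R:\ \sum_{k=0}^{s-1}P_k^iz_k-Q_iv\le d_i,\quad i=1,\dots,m\Big\}.\tag{3}$$

Here $z(\cdot)$ is absolutely continuous and $\varphi_0:\mathbb R^s\to\mathbb R$ is a convex polyhedral function.

This is the continuous problem of Demir Sağlam and Mahmudov [4] with one state variable and no integral cost. Their Theorem 4.1 shows that a trajectory interior to $\operatorname{dom}F$ is optimal if multipliers $\lambda(t)\ge0$, supported on the active inequalities, satisfy Euler-Lagrange and transversality conditions involving $\lambda,\lambda',\dots,\lambda^{(s-1)}$. To use such conditions one must find which inequality is active at each time. We ask how complicated this pattern can be.

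Call $t\in(0,1)$ a *switching* of a trajectory if no single inequality with $Q_i\ne0$ is active a.e. on a neighborhood of $t$. It is a switching *from $i$ to $j$* if, in addition, the inequalities $i$ and $j$ have $Q_iQ_j\neq0$ and are active a.e. on a left and a right neighborhood of $t$, respectively. Large coefficients permit rapid oscillation, so we assume that

$$|P_k^i|\le L|Q_i|\quad\text{whenever }Q_i\ne0.\tag{4}$$

An optimal trajectory $\tilde x$ is *regular* if $\tilde z(t)\in\operatorname{int}\operatorname{dom}F$ for all $t\in[0,1]$ and $0\notin\partial\varphi_0(\tilde z(1))$. The first condition is that of [4]. The second excludes, for example, a constant cost, for which every feasible trajectory is optimal. Integral costs are left out because they can cause chattering [12].

Over all regular optimal trajectories of problems satisfying (4), let $S_s(m,L)$ be the supremum of the number of switchings. Let $R_s(m,L)$ be the supremum of the number of switchings from one given inequality to another. Put $q=\lfloor s/3\rfloor$. We prove that, for fixed $s$ and $L>0$ and all large $m$,

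$$c\,m^{q}\le R_s(m,L)\le C\,m^{q},\qquad c\,m^{q+1}\le S_s(m,L)\le C\,m^{\min\{q+2,\ \lceil s/2\rceil\}},\tag{5}$$

with positive constants independent of $m$. Thus the order of $R_s$ is determined for every $s$, and that of $S_s$ for $s=1,2,3,4,6$. For the other values of $s$, a factor $m$ separates the two bounds on $S_s$.

For a linear system of order $s$ with real spectrum and a bounded scalar control, Feldbaum's theorem gives at most $s-1$ switchings [7]. Bounds for piecewise analytic vector fields were studied by Sussmann [10]. The closest earlier results that we know concern Lipschitz piecewise affine systems. Çamlıbel, Pang and Shen [2] proved that the mode changes of conewise linear systems do not accumulate, and Shen [9] obtained bounds that are uniform over families of systems satisfying uniformity conditions. To our knowledge, the growth in $m$ for the present class has not been determined.

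For small $L$ one might expect almost linear growth. Along a polynomial arc of degree $s$, two inequalities exchange places at most $s$ times, and the theory of Davenport-Schinzel sequences [8] then gives an almost linear total. By (5), this expectation fails from order three on, however small $L$ is.

The nested repetition in our examples is in the spirit of the Klee-Minty cube and of deformed products [1], [5]. Here, however, all levels of the construction share one scalar input and disturb each other, and these disturbances must be cancelled to high order. Our upper bounds start from a perturbed form of the zero counting argument of de la Vallée Poussin [11].

The paper is arranged in the following way.

In Section 2 we prove two oscillation lemmas and reduce regular optimal trajectories to solutions of an equation with a convex polyhedral right-hand side.

In Section 3 we prove the upper bounds. The main step shows that each additional factor $m$ uses up three orders of differentiation.

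In Section 4 we construct the examples and derive their consequence for the multipliers of [4].

In Section 5 we give an explicit third order example.

## 2. Oscillation Lemmas and The Problem With Scalar PDFIs

In Sections 2 and 3 we take $s\ge2$. The case $s=1$ reduces to $s=2$ by regarding $x$ as the derivative of a new unknown. All intervals lie in $[0,1]$, and $C$ denotes constants depending only on $s$. We put $C_0=2^{s+1}$. The number $\eta=\eta(s)>0$ is chosen last and is sufficiently small.

A *chain* is a family of absolutely continuous functions $y=y_0,y_1,\dots,y_s$ satisfying

$$y_i'=y_{i+1}+\phi_i\quad(0\le i\le s),\qquad y_{s+1}:=\sum_{k=1}^sc_ky_k,$$

with constants $|c_k|\le\eta$, together with an interval function $\Phi$, monotone under inclusion, such that $|I|^i\int_I|\phi_i|\le\Phi(I)$ for all $i$. We say that $y$ is *forced* on $I$ if $\max_I|y|\le C_0\Phi(I)$.

**Lemma 2.1.** *Let $u_0<\dots<u_{s+1}$, and suppose that the steps $d_k=(-1)^k(y(u_{k+1})-y(u_k))$ are positive. Then, for some $k\le l$,*

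$$\max(d_k,\dots,d_l)\le C_0\Phi([u_k,u_{l+1}]).$$

*Proof.* Suppose not. Put $I_{k,i}=[u_k,u_{k+i}]$ and $d_{k,i}=\max(d_k,\dots,d_{k+i-1})$. For $1\le i\le s$ we find points $u_k^i\in I_{k,i}$, increasing in $k=0,\dots,s+1-i$, such that

$$(-1)^{k+i-1}y_i(u_k^i)\ge2^{-i}d_{k,i}|I_{k,i}|^{-i}.$$

For $i=1$, integrate $y'=y_1+\phi_0$ over $I_{k,1}$ and use $\Phi(I_{k,1})<d_k/2$.

Given the points for some $i<s$, the increment of $y_i$ from $u_k^i$ to $u_{k+1}^i$ has sign $(-1)^{k+i}$ and modulus at least $2^{-i}d_{k,i+1}|I_{k,i+1}|^{-i}$. By our supposition, $\phi_i$ contributes at most half of this bound. The mean value theorem for the integral of $y_{i+1}$ gives $u_k^{i+1}$ strictly between the two points.

Thus each of $y_1,\dots,y_s$ has a zero in $I=[u_0,u_{s+1}]$. With $U_i=|I|^i\max_I|y_i|$ we obtain

$$U_i\le U_{i+1}+\Phi(I)\quad(1\le i\le s),\qquad U_{s+1}\le s\eta\max_{1\le i\le s}U_i.$$

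Hence $U_1\le2s\Phi(I)$, and every $d_k$ is at most $(2s+1)\Phi(I)\le C_0\Phi(I)$. This is a contradiction. □

By the *hull* of several intervals we mean the smallest interval containing them.

**Lemma 2.2.** *(i) If $y$ is forced on $I$, then $\max_I|y_i|\le C|I|^{-i}\Phi(I)$ for $0\le i\le s$.*

*(ii) For each $n$ there is $N=N(n,s)$ with the following property. Among any $N$ disjoint closed intervals, possibly points, whose endpoints are zeros of $y$, there are $n$ such that $y$ is forced on the hull of any two of them.*

*Proof.* (i) Let $U=\max_{i\le s}|I|^i\max_I|y_i|$. For $t_0\in I$, repeated integration shows that $y$ differs on $I$ from $\sum_{i\le s}y_i(t_0)(t-t_0)^i/i!$ by at most $C(\Phi(I)+\eta U)$. Equivalence of norms on polynomials of degree at most $s$ gives $U\le C(\max_I|y|+\Phi(I)+\eta U)$, which proves (i).

(ii) Give one color to the pairs on whose hull $y$ is forced. For every other pair choose a point of the hull where $|y|$ is largest. Color that pair by the sign of $y$ there and by whether the point lies in the later interval. By Ramsey's theorem it suffices to exclude intervals $B_1<\dots<B_{s+2}$ all of whose pairs have the same one of these four colors.

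We may assume that the sign is positive. Let $t_k$ be the right endpoint of $B_k$ if the chosen points lie in the later intervals, and its left endpoint otherwise. On $[t_k,t_{k+1}]$ the function $y$ rises from zero to the maximum of $|y|$ on the hull of $B_k,B_{k+1}$, and returns to zero. Lemma 2.1, applied to these rises and falls, shows that $y$ is forced on the hull of some pair. This is a contradiction. □

**Lemma 2.3.** *Assume (4), and let $\tilde x$ be a regular optimal trajectory with at least one switching. Then $[0,1]$ can be divided into at most $C(1+L)$ intervals with the following property. On each of them, after an affine change of time and possibly the change $x\mapsto-x$, the trajectory solves*

$$x^{(s)}=g(z):=\max_i\ell_i(z)\tag{6}$$

*on a subinterval of $[0,1]$. The affine functions $\ell_i$ correspond to inequalities in (3), and their coefficients of $z_0,\dots,z_{s-1}$ have modulus at most $\eta$. The active inequalities with $Q_i\ne0$ are those attaining the maximum.*

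*Proof.* On its domain, $F(z)$ is the interval between a convex polyhedral function $g_-(z)$ and a concave polyhedral function $g_+(z)$, either of which may be infinite. If $g_+-g_-$ vanishes at an interior point, it vanishes throughout the domain. Then $g_-$ is affine there and one inequality is always active, contrary to hypothesis. So $g_-<g_+$ along $\tilde z$.

In a small tube around $\tilde z$, the trajectory is optimal for the control system

$$x^{(s)}=(1-u)\max\{g_-(z),\tilde x^{(s)}(t)-1\}+u\min\{g_+(z),\tilde x^{(s)}(t)+1\},\qquad u\in[0,1].$$

Its right-hand side is integrably bounded, measurable in $t$, and $L$-Lipschitz in each $z_k$. The nonsmooth maximum principle with free right endpoint [3, Theorem 5.2.1] gives an absolutely continuous $p=(p_0,\dots,p_{s-1})$ and measurable functions $a_k$ with $|a_k|\le L$ such that

$$-p_k'=p_{k-1}+a_k(t)p_{s-1},\qquad p_{-1}=0,\qquad p(1)\in\partial\varphi_0(\tilde z(1)),\tag{7}$$

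and the optimal control minimizes $p_{s-1}x^{(s)}$ a.e. Hence $\tilde x^{(s)}=g_-(\tilde z)$ where $p_{s-1}>0$, and $\tilde x^{(s)}=g_+(\tilde z)$ where $p_{s-1}<0$. By regularity, $p$ never vanishes.

Divide $[0,1]$ into intervals of length at most $\eta/(1+L)$ and rescale each to unit length. All coefficients in question then have modulus at most $\eta$. The functions $y_i=(-1)^ip_{s-1-i}$ form a chain with $\Phi(I)=\eta\max_I|p_{s-1}|$. If $p_{s-1}$ were forced on a nondegenerate interval, it would vanish there, and so would $p$. By Lemma 2.2(ii), $p_{s-1}$ therefore has at most $C$ zeros on each piece. Subdividing at these zeros proves the lemma. □

## 3. Upper Bounds on The Number of Switchings For Higher Order PDFIs

Let $x$ solve (6), and fix an index $i$. Put

$$e(t)=g(z(t))-\ell_i(z(t))\ge0,\qquad M(I)=\int_Ie(t)\,dt.$$

Then $z'=Az+a+be$, where $A$ is the companion matrix of $\ell_i$ and $b$ is the last unit vector. For an affine function $y=c^Tz+c_0$ define

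$$y_0=y,\qquad y_{k+1}=c^TA^k(Az+a),\qquad h_k=c^TA^kb.$$

Along the trajectory,

$$y_k'=y_{k+1}+h_ke.\tag{8}$$

By the Cayley-Hamilton theorem, $y_0,\dots,y_s$ is a chain with

$$\Phi(I)=M(I)W_y(|I|),\qquad W_y(\tau)=\sum_{k<s}|h_k|\tau^k,$$

and $|h_n|\le C\eta\sum_{k<s}|h_k|$ for $s\le n\le2s$. If $|c|\le C\eta$, then $W_y\le C\eta$ on $[0,1]$.

Now fix $j$ and take $y=\ell_j-\ell_i$. Let $E=E_{ij}$ be the set of interior times at which both $i$ and $j$ are active and $y$ does not vanish identically on any right neighborhood. This set contains all switchings from $i$ to $j$. We may assume that it is nonempty. Then $c\ne0$, so $(h_0,\dots,h_{s-1})\ne0$.

A *window* is an interval with distinct endpoints in $E$ on which $y$ is forced. Every window $J$ has $M(J)>0$, since otherwise $y$ would vanish on $J$. Choose an index $\nu$ with $\max_J(\ell_\nu-\ell_i)=\max_Je$ and call it the *dominant index* of $J$.

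Put $\Lambda=64C_0$. Define the *degree* $r(\tau)$ of a length $\tau$ as the largest $r\in\{1,\dots,s\}$ that maximizes $|h_{r-1}|(\Lambda\tau)^{r-1}$. It measures how many integrations separate $e$ from $y$ at that time scale. The degree is nondecreasing in $\tau$, and

$$W_y(\tau)\le C|h_{r-1}|\tau^{r-1}\qquad\text{for }r=r(\tau).\tag{9}$$

The degree of an interval is the degree of its length.

**Lemma 3.1.** *Every window has degree at most $s-2$.*

*Proof.* Rescale the window to $J=[0,1]$. This preserves its degree, the property of being forced, and the bound $\eta$. Multiply $y$ by a constant so that $\max_{k<s}|h_k|=1$. If the degree is at least $s-1$, then

$$\max(|h_{s-2}|,|h_{s-1}|)\ge\Lambda^{-s}.$$

When $A$ is the nilpotent shift, these two numbers are the coefficients of $x'$ and $x$ in $y$. By triangularity, the linear parts of $x,y_0,\dots,y_{s-1}$ then span all linear forms on $\mathbb R^s$. By compactness the same holds for small $\eta$, with uniformly bounded coefficients.

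Lemma 2.2(i) now gives

$$z(t)=z^*+x(t)w+O(M(J)),$$

with constant vectors $z^*,w$ and $|w|\le C$. In particular $x'=z_1^*+w_1x+O(M(J))$. Hence $x$ is within $CM(J)$ of a solution of a scalar autonomous linear equation, and that solution is monotone. It follows that $z(t)$ stays within $CM(J)$ of the segment joining $z(0)$ and $z(1)$.

The function $g-\ell_i$ is convex, nonnegative and $C\eta$-Lipschitz. It vanishes at both ends of the segment, hence on all of it. Thus $M(J)\le\max_Je\le C\eta M(J)$, a contradiction. □

The next lemma is the source of the number three in (5).

**Lemma 3.2.** *There is $N=N(s)$ such that the hull of any $N$ disjoint windows with a common degree $r'$ and a common dominant index has degree at least $r'+3$.*

*Proof.* Suppose that the hull has degree at most $r'+2$. Let $\nu$ be the dominant index and put $\bar y=\ell_\nu-\ell_i$. At the ends of each window $J$ we have $\bar y\le0$. So $J$ contains an interval $B$ whose endpoints are zeros of $\bar y$ and on which $\bar y$ attains the value $\max_Je$.

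Discard every second window. The hull of any two remaining intervals $B$ contains a window, so it has degree at least $r'$. By Lemma 2.2(ii) and Ramsey's theorem we can select $B_1<\dots<B_{s+2}$ such that $\bar y$ is forced on the hull of any two, and all these hulls have one degree $r\in[r',r'+2]$. Multiply $y$ by a constant so that $h_{r-1}=1$.

Let $I$ be one of these hulls and $\tau=|I|$. Let $B\subset J$ be either of its two end intervals, and put $\rho=|J|/\tau$. Since $\bar y$ vanishes at both ends of $B$, two integrations of (8) for $\bar y$ give

$$\max_Je\le C|B|^2\max_B|\bar y_2|+C\eta M(B).$$

The last term is absorbed by the left-hand side. By Lemma 2.2(i), $|\bar y_2|\le C\eta M(I)/\tau^2$ on $I$. Both $|B|/\tau$ and $|J|$ are at most $\min(1,\rho)$. Therefore

$$M(J)\le|J|\max_Je\le C\eta\min(1,\rho)^3M(I).\tag{10}$$

The definition of $r$ gives $|h_{r'-1}|\le(\Lambda\tau)^{r-r'}$. Since $y$ is forced on $J$, Lemma 2.2(i) and (9) yield

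$$\max_J|y_k|\le CM(J)\,\tau^{r-1-k}\rho^{\,r'-1-k}.$$

For $k=r-1$ and $k=r$ the exponent of $\rho$ lies in $[-3,0]$. So (10) implies that, on both end intervals of $I$,

$$|y_{r-1}|\le C\eta M(I),\qquad |y_r|\le C\eta M(I)/|I|.\tag{11}$$

Let $I_k$ be the hull of $B_k$ and $B_{k+1}$. Integrating $y_{r-1}'=y_r+e$ and using (11), we obtain $\int_{I_k}y_r\le-M(I_k)/2$. Fix points $t_k\in B_k$. By (11) again, between $t_k$ and $t_{k+1}$ the function $-y_r$ rises and then falls, each time by at least $M(I_k)/(4|I_k|)$.

Apply Lemma 2.1 to the chain of the affine function $-y_r$. We obtain a union $I$ of consecutive intervals $I_k$ such that

$$\max_k\frac{M(I_k)}{4|I_k|}\le C_0M(I)W_{y_r}(|I|),$$

the maximum being taken over those intervals. Since $M(I)\le\sum M(I_k)$ and $\sum|I_k|\le2|I|$, it follows, with $\tau=|I|$, that

$$1\le8C_0\sum_{k=0}^{s-1}|h_{r+k}|\tau^{k+1}.$$

The interval $I$ has degree $r$. Hence the terms with $r+k<s$ are at most $\Lambda^{-k-1}$, and the other terms are at most $C\eta$. The right-hand side is therefore at most $16C_0/\Lambda+C\eta<1$, a contradiction. □

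**Theorem 3.3.** *Assume (4). A regular optimal trajectory of $(PC)$ has at most $C(1+L)m^q$ switchings from any one inequality to another, and at most*

$$C(1+L)\,m^{\min\{q+2,\ \lceil s/2\rceil\}}$$

*switchings in total. Here $q=\lfloor s/3\rfloor$ and $C$ depends only on $s$.*

*Proof.* By Lemma 2.3 it suffices to treat (6). Let $N_r$ be the supremum of the sizes of finite subsets of $E$ all of whose mutual distances have degree at least $r$. By Lemma 2.2(ii), any set of sufficiently many points of $E$, their number depending only on $s$, contains the endpoints of a window. Lemma 3.1 therefore gives $N_r\le C$ for $r\ge s-1$.

Take a set counted by $N_r$. Any $Cm$ consecutive points of it, split into blocks, supply $smN$ disjoint windows of degree at least $r$, where $N$ is as in Lemma 3.2. Some $N$ of these have the same degree and the same dominant index. So the first and last of the $Cm$ points are at a distance of degree at least $r+3$. Keeping every $Cm$-th point proves

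$$N_r\le Cm\,N_{r+3}.$$

Since $1+3q\ge s-1$, we conclude that $|E_{ij}|=N_1\le Cm^q$.

Outside the finite set $\bigcup_{i,j}E_{ij}$, an inequality that is active at some time remains active on a right neighborhood. By continuity, one inequality is active throughout each complementary interval. All switchings therefore lie in this set, and there are at most $Cm^{q+2}$ of them.

For the remaining bound, let $\Sigma$ be a simplex on which $g=\ell_i$. Then

$$e\le\omega(z):=2s\eta\operatorname{dist}_\infty(z,\Sigma),$$

and $\omega$ is a maximum of at most $C$ affine functions with slopes at most $C\eta$. We claim that $\{t:z(t)\in\Sigma\}$ has at most $C$ components.

Otherwise Ramsey's theorem gives times $t_1<\dots<t_{s+2}$ in different components and one affine piece of $\omega$ that attains $H_k=\max_{[t_k,t_{k+1}]}\omega>0$ for every $k$. This piece is nonpositive at each $t_k$. It therefore rises and falls by at least $H_k$ on $[t_k,t_{k+1}]$, where $e\le H_k$. Lemma 2.1 gives $\max H_k\le C\eta\max H_k$ over some range of $k$, which is impossible.

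Enclose the trajectory in a cube and truncate the epigraph of $g$ over that cube. The result is a polytope in $\mathbb R^{s+1}$ with at most $m+2s+1$ facets. It has at most $Cm^{\lceil s/2\rceil}$ complete flags, by the upper bound theorem [6] applied to a pulling triangulation of the boundary of its polar. Barycentric subdivision of its lower facets covers the cube by at most that many simplices $\Sigma$. Every switching is an endpoint of a component of $\{t:z(t)\in\Sigma\}$ for one of them. □

## 4. Lower Bounds on The Number of Switchings For Higher Order PDFIs

We construct a motion with $q$ levels, each of which makes the level below it repeat $K$ times. Between repetitions, a pulse of the input restores the lower variables. The same pulse inequalities must work for many different values of the higher variables, and the next lemma provides the necessary freedom.

Fix $q\ge1$ and $n_*=8\cdot10^{q+1}$. The *jet* of a function of $\xi\in\mathbb R^J$ is its Taylor polynomial of degree $n_*$ at zero. In this section $\nu=1+\xi_1$ and $u^+=\max(u,0)$.

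**Lemma 4.1.** *Let $r,J\ge1$ and $\gamma(t)=((1-t)^i/i!)_{i=0}^{r-1}$. There are a function $\Psi$, smooth near zero with $\Psi(0)=1$, and finitely many functions*

$$f(t,\xi)=c\nu(t-a)(1-t),\qquad \phi_\beta(t,\xi)=w_\beta^2(1+\langle b_\beta,\xi\rangle)-\nu(t-t_\beta)^2,$$

*where $c,w_\beta>0$ and $0<a<1$, with the following properties. The points $t_\beta\pm w_\beta$ are distinct and lie in $(a,1)$. The affine map sending $\omega=(\omega_\beta)$ to the jet of*

$$\int_a^1\Big(f+\sum_\beta\omega_\beta\phi_\beta^+\Big)\gamma\,dt-\Psi(\xi)\int_0^1\gamma\,dt\tag{12}$$

*is bijective and vanishes at a point $\omega^0$ with positive coordinates.*

*Proof.* Gauss quadrature gives $\int_0^1\gamma=\sum_{l=1}^r\rho_l\gamma(t_l)$ with $\rho_l>0$ and distinct $t_l\in(0,1)$. The vectors $\gamma(t_l)$ form a basis. Choose $a<\min t_l$.

The jets of the functions $(1+\langle b,\xi\rangle)^{3/2}$, $b\in\mathbb R^J$, span all scalar jets. Indeed, a linear functional annihilating them gives a polynomial in $b$ that vanishes identically, and no coefficient $\binom{3/2}{k}$ is zero. Hence we can choose $b_1,\dots,b_B$ so that the jets of

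$$F_k=\nu^{-1/2}(1+\langle b_k,\xi\rangle)^{3/2}$$

form a basis. Put $\Psi=B^{-1}\sum_kF_k$.

For $\beta=(l,k)$ take $t_\beta=t_l$, $b_\beta=b_k$ and $w_\beta=kw$. The substitution $t=t_l+w_\beta u\sqrt{(1+\langle b_k,\xi\rangle)/\nu}$ shows that

$$\frac3{4w_\beta^3}\int_a^1\phi_\beta^+\gamma\,dt\longrightarrow F_k\gamma(t_l)\qquad(w\to0),$$

together with all derivatives in $\xi$. The jets of these limits form a basis, in which $\Psi\int_0^1\gamma$ has the positive coordinates $\rho_l/B$. Invertibility and positivity persist for small $w$ and $c$. □

**Lemma 4.2.** *For every $K\ge2$ and $\eta>0$ there is a system*

$$y'=Ay+a^0+h\max\{0,G(y)\}\quad\text{in }\mathbb R^{3q},\tag{13}$$

*where $G$ is a maximum of at most $C(q)K$ affine functions, with the following properties.*

*(i) The characteristic polynomial of each linear piece has all nonleading coefficients smaller than $\eta$ in modulus.*

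*(ii) For one solution there are $K^{q-1}(K-1)$ disjoint compact subintervals of $(0,1)$ on which $G<0$ and $y_0'<0$. The ranges of $y_0$ on these intervals have a common interior point.*

*Proof.* Throughout, $q$ and $K$ are fixed and $\varepsilon\to0$.

*Step 1: scales.* For $1\le j\le q+2$ put $\delta_j=\varepsilon^{10^{q+2-j}}$, so that $\delta_j=\delta_{j+1}^{10}$. For $j\le q+1$ put

$$\tau_j=\delta_j^2,\qquad\alpha_j=\delta_j^5,\qquad D_j=\delta_j^5\delta_{j+1}^7=\delta_j^{5.7}.$$

Consider variables $y_0,\dots,y_{3q+1}$ and a scalar input $v$, with

$$y_{3q-2}'=y_{3q+1}'=0,\qquad y_i'=y_{i+1}+h_iv\quad\text{for all other }i.\tag{14}$$

Here $h_{3j-3}=\delta_{j+1}^7$ for $1\le j\le q$, and the other $h_i$ are zero. Two variables are constants, so the state has dimension $3q$.

For *level* $j\in\{1,\dots,q\}$ write $r=3j-2$. Measure time by $\theta$, in units of $\tau_j$, and set $v=\alpha_jV$ and $y_i=\sigma_{j,i}Y_i$, where

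$$\sigma_{j,i}=\begin{cases}D_j\tau_j^{\,r-i},&i\le r,\\ D_{j+1}\tau_j^{\,r+3-i},&r<i\le r+3,\\ 1,&i>r+3.\end{cases}$$

Then (14) becomes $dY_i/d\theta=\kappa_iY_{i+1}+\chi_iV$. We have $\chi_{r-1}=1$, and $\kappa_i=1$ for $i<r$ and for $i=r+1,r+2$. Every other nonzero coefficient is one of

$$\frac{D_{j+1}\tau_j^3}{D_j},\quad\frac{\tau_j}{D_{j+1}},\quad\tau_j,\quad\frac{\alpha_j}{\alpha_{j+1}},\quad\tau_j\alpha_jh_i,\quad\frac{\delta_{l+1}^7}{\delta_{j+1}^7\tau_j^{3(j-l)}}\ \ (l<j).$$

Each of these is a positive integer power of $\varepsilon$. For $j\ge2$, the same is true of

$$\frac{\sigma_{j-1,i}}{\sigma_{j,i}}\ \ (i<r),\qquad\frac{\tau_{j-1}}{\sigma_{j,i}}\ \ (i\ge r),\qquad\frac{\tau_{j-1}}{\tau_j},\qquad\frac{\alpha_{j-1}}{\alpha_j}.\tag{15}$$

Call the variables with $i<r$ *lower* and the others *upper*. The *parameter* of level $j$ is

$$\xi=(-Y_{r+3}-1,\ Y_{r+4},\dots,Y_{3q+1}).$$

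At $\varepsilon=0$, both $Y_r$ and $\xi$ are constant, and $d^rY_0/d\theta^r=Y_r+V$. If $Y_{r+1}=Y_{r+2}=0$ at $\theta=0$, then also

$$Y_{r+2}=-\nu\theta,\qquad Y_{r+1}=-\nu\theta^2/2.$$

Apply Lemma 4.1 at each level. For $0\le n\le K-2$, expand $f(\theta-n,\xi)$ and $\phi_\beta(\theta-n,\xi)$, and replace $\nu\theta^2$ by $-2Y_{r+1}$ and $\nu\theta$ by $-Y_{r+2}$. This gives affine functions $f_n,\phi_{n\beta}$ of $Y_{r+1},\dots,Y_{3q+1}$, each with a positive coefficient of $Y_{r+1}$. Put

$$G_{jn}=f_n+\sum_\beta\omega_{n\beta}\phi_{n\beta}^+,$$

with positive amplitudes $\omega_n=(\omega_{n\beta})$ to be chosen. This function is convex, and its number of affine pieces is bounded in terms of $q$ alone.

*Step 2: runs.* We define trajectories of (14) with finitely many jumps, called *runs*. A $0$-run is a single instant with $y_0=0$. A $j$-run with initial parameter $\xi$ starts at $\theta=0$ with

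$$Y_r=-\Psi(\xi),\qquad Y_{r+1}=Y_{r+2}=0.$$

It contains $K$ runs of level $j-1$, numbered $0,\dots,K-1$, and it begins with the first and ends with the last. For $j\ge2$, the initial parameter of each is the current value of $(-Y_r-1,y_{r+1},\dots,y_{3q+1})$. The start of each prescribes the lower variables recursively. After run number $n\le K-2$ come three stages:

1. a *pause* with $V=0$, until $f_n$ becomes positive;
2. a *reset* with $V=G_{jn}$, until $f_n$ returns to zero;
3. a jump of the lower variables to the values prescribed by the next $(j-1)$-run.

We show by induction on $j$ that amplitudes $\omega_n(\varepsilon)\to\omega^0$, independent of $\xi$, can be chosen so that the following hold near $(\varepsilon,\xi)=(0,0)$.

(a) The initial and final values of $Y$ are smooth functions of $(\varepsilon,\xi)$. The increments of $y_i$, $i\ge r+3$, are $\tau_j$ times smooth functions.

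(b) The jump after each reset of level $j$ is $O(|\xi|^{n_*+1})$, uniformly in $\varepsilon$. For $j\geq2$, the initial parameters of the $(j-1)$-runs are $O(\varepsilon+|\xi|)$.

(c) $Y$ and $V$ are bounded, and the run lasts $K-1+o(1)$ in the time $\theta$.

By (15) and the induction hypothesis, a $(j-1)$-run acts smoothly on the variables of level $j$. At $\varepsilon=0$ it takes no time, leaves the upper variables unchanged, and begins and ends with zero lower variables. For $j=1$ this is immediate.

Suppose that $\omega_0,\dots,\omega_{n-1}$ have been chosen as smooth functions of $\varepsilon$. At $(\varepsilon,\xi)=(0,0)$ the zeros of $f_n$ and of the $\phi_{n\beta}$ are simple and distinct. Nearby, the pause and the reset therefore consist of a fixed sequence of affine flows separated by transversal crossings. Their final state and the ensuing jump are smooth in $(\varepsilon,\xi,\omega_n)$.

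At $\varepsilon=0$ the pause is $[n,n+a]$ and the reset is $[n+a,n+1]$. The jump is then the vector (12), up to sign and order of components. By Lemma 4.1 and the implicit function theorem, there is a smooth $\omega_n(\varepsilon)$ with $\omega_n(0)=\omega^0$ for which the jet of the jump vanishes. This gives the first part of (b).

The initial parameters of the $(j-1)$-runs are smooth and vanish at $(0,0)$, which gives the second part. For $i\ge r+3$, the increment of $y_i$ over a pause or reset is zero or $\tau_j\int(Y_{i+1}+h_i\alpha_jV)\,d\theta$. Over a $(j-1)$-run with $j\ge2$ it is a smooth multiple of $\tau_{j-1}$. Properties (a) and (c) follow.

*Step 3: one feedback for all levels.* Take the $q$-run with $\xi=0$. Along it, $y$ and $v$ are bounded. By (b), all initial parameters are $O(\varepsilon)$, so every jump of $y$ is

$$O(\varepsilon^{n_*+1})=o(\delta_1^8).\tag{16}$$

Regard $G=\max_{j,n}\alpha_jG_{jn}$ as a function of $y$. It has at most $C(q)K$ affine pieces, and the slopes of $\alpha_jG_{jn}$ are

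$$O\big(\alpha_j/(D_{j+1}\tau_j^2)\big)=O(\delta_{j+1}^{4.3}).\tag{17}$$

We claim that $v=\max\{0,G(y)\}$ along the whole run. Fix $j$ and $n$.

During a $j$-run the upper variables do not jump and $V$ is bounded. Hence $f_n$ and $\phi_{n\beta}$ converge uniformly, with their first derivatives in $\theta$, to the parabolas $f(\theta-n,0)$ and $\phi_\beta(\theta-n,0)$. Let $d(t)$ be the distance, in the original time, to the nearer endpoint of reset number $n$. For some $c'>0$,

$$\alpha_jG_{jn}\ge c'\delta_j^3d(t)\ \text{ on that reset},\qquad\alpha_jG_{jn}\le-c'\delta_j^3d(t)\ \text{ on the rest of the }j\text{-run}.\tag{18}$$

Also $y_r,\dots,y_{r+3}\le0$ throughout the $j$-run. Indeed, $Y_r$ and $Y_{r+3}$ tend to $-1$, while $Y_{r+2}$ and $Y_{r+1}$ start at zero and have derivatives $-1+o(1)$ and $Y_{r+2}$.

Every time outside the $j$-runs belongs to a pause or reset of some level $l>j$.

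Such a pause begins where a $j$-run ends. The preceding sign observation, applied to that run and to all runs containing it, shows that $y_i\le0$ for all $i\ge r$ at that instant. With $v=0$ these signs persist and $y_{r+3}$ does not increase. Thus $Y_{r+3}\le-1/2$ on the pause. The second $\theta$-derivative of each $f_n$ or $\phi_{n\beta}$ is a fixed positive multiple of $Y_{r+3}$ plus $o(1)$, so it is negative. These functions are nonpositive and decreasing when the pause begins. Hence $G_{jn}\le0$ throughout the pause.

A reset of level $l$ follows such a pause and ends, up to a jump, where a $j$-run starts. At that start, $\alpha_jG_{jn}$ is at most a negative constant times $\delta_j^5$, by (18). In view of (16), $\alpha_jG_{jn}\le0$ at both ends of the reset. By (17), its derivative in $t$ is $o(\delta_l^3)$. The first inequality in (18), applied at level $l$, now gives $\alpha_jG_{jn}\le v$ on the reset. This proves the claim.

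*Step 4: removal of the jumps.* Substitute $v=\max\{0,G(y)\}$ in (14) and fix the two constant variables. This gives a system (13) that is Lipschitz uniformly in $\varepsilon$. By (17), the matrices of its pieces tend to a nilpotent matrix, which proves (i).

The $q$-run solves this system between its jumps, whose number is fixed. By (16) and Gronwall's inequality, the true solution with the same initial state stays within $o(\delta_1^8)$ of the run.

There are $K^{q-1}(K-1)$ pauses of level one. On the middle half of each, (18) bounds $G$ above by a negative constant times $\delta_1^5$. Moreover $y_0'=y_1=-D_1(1+o(1))$, and $y_0/(D_1\tau_1)$ falls from $-a/4+o(1)$ to $-3a/4+o(1)$, where $a$ is the constant of level one. Since $D_1\tau_1=\delta_1^{7.7}$, the true solution has the same properties. This proves (ii). □

**Theorem 4.3.** *Let $s\ge1$, $q=\lfloor s/3\rfloor$, $K\ge2$ and $0<\eta\le1/(4s)$. There is a problem $(PC)$ with cost $x(1)$, at most $C(s)K$ inequalities, $Q_i=1$ and $|P_k^i|\le\eta$, whose optimal trajectory is unique and regular and has at least $K^q(K-1)$ switchings.*

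*On either side of each of these switchings exactly one inequality is active. At least $K^{q-1}(K-1)$ of them are from one fixed inequality to another.*

*Proof.* Let $q\ge1$ and take the system of Lemma 4.2. Choose a convex piecewise affine function $\psi$ of one variable with $K$ breakpoints, all interior to the common range in (ii). Replace $\max\{0,G\}$ by $\max\{\zeta\psi(y_0),G\}$ with $\zeta>0$ small. Then perturb $(A,h)$ slightly to a controllable pair; such pairs are dense.

Property (i) is preserved. By continuous dependence, on each interval in (ii) we still have $G<\zeta\psi(y_0)$, and $y_0$ decreases strictly through all $K$ breakpoints. This gives the required changes of the active piece.

A linear change of variables brings a controllable pair to companion form, and a translation removes the constant terms from all equations but the last. We obtain a scalar equation of order $3q$ of the form (6). The coefficients of $\ell_i$ are, up to sign, those of the characteristic polynomial of the corresponding piece, so they have modulus at most $\eta$. If $s>3q$, regard the unknown as $x^{(s-3q)}$. For $q=0$, start instead from $y_0'=1+\zeta\psi(y_0)$, $y_0(0)=0$, with $K$ breakpoints in $(0,1/2)$, and put $y_0=x^{(s-1)}$.

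Let $\tilde x$ be the resulting solution on $[0,1]$. Consider the problem of minimizing $x(1)$ subject to $x^{(s)}\ge\ell_i(z)$ for all $i$ and $z(0)=\tilde z(0)$. Choose a measurable active index $i(t)$ along $\tilde x$, and let $p$ solve (7) with $a_k=P_k^{i(t)}$ and $p(1)=(1,0,\dots,0)$. Then

$$p_{s-1}(t)=\frac{(1-t)^{s-1}}{(s-1)!}+\sum_{k=0}^{s-1}\int_t^1\frac{(u-t)^{s-1-k}}{(s-1-k)!}a_k(u)p_{s-1}(u)\,du.\tag{19}$$

In the norm $\sup_{t<1}|w(t)|/(1-t)^{s-1}$, the integral operator has norm at most $s\eta\le1/4$. Its Neumann series shows that $p_{s-1}>0$ on $[0,1)$.

For any feasible $x$, differentiation of $\langle p,z-\tilde z\rangle$ gives

$$x(1)-\tilde x(1)=\int_0^1p_{s-1}(t)\big(x^{(s)}(t)-\ell_{i(t)}(z(t))\big)\,dt\ge0.$$

Equality forces $x$ to solve the same linear initial value problem as $\tilde x$. So $\tilde x$ is the unique optimal trajectory. It is regular because $\operatorname{dom}F=\mathbb R^s$ and the cost is linear and nonconstant. □

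Redundant inequalities may be added, and we may take $\eta\le L$. Theorems 3.3 and 4.3 therefore prove (5).

Call an integrable $\lambda\ge0$ a *multiplier* of $\tilde x$ if each $\lambda_i$ vanishes a.e. where its inequality is inactive, and some absolutely continuous $p$ satisfies

$$p_{s-1}=\sum_iQ_i\lambda_i,\qquad-p_k'=p_{k-1}+\sum_iP_k^i\lambda_i,\qquad p_{-1}=0,\qquad p(1)\in\partial\varphi_0(\tilde z(1)).$$

If $\lambda$ is sufficiently differentiable, elimination of $p_0,\dots,p_{s-2}$ turns these relations into the conditions of [4, Theorem 4.1], with $x^*=p_{s-1}$.

**Corollary 4.4.** *The optimal trajectory in Theorem 4.3 has a multiplier, and every multiplier has at least $K^q(K-1)$ jump discontinuities. In particular, for $s\ge2$ the differentiable multipliers of [4, Theorem 4.1] do not exist for it.*

*Proof.* A multiplier is obtained by setting $\lambda_{i(t)}(t)=p_{s-1}(t)$ and all other components equal to zero.

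For any multiplier we have $p_{s-1}=\sum_i\lambda_i$, so $\sum_iP_k^i\lambda_i=a_kp_{s-1}$ with $|a_k|\le\eta$. By (19), $p_{s-1}>0$ on $[0,1)$. At a constructed switching from $i$ to $j$, the component $\lambda_i$ equals $p_{s-1}$ a.e. on the left and zero a.e. on the right. □

## 5. An Explicit Example

For $s=3$ there is only one level, and no high order cancellation is needed.

**Example 5.1.** *Let $t_n=(n-\frac14)/K$ and $c_n=-n/(2K(K+1))$ for $n=1,\dots,K$. Minimize $x(1)$ subject to $x(0)=x'(0)=0$, $x''(0)=1$ and the $2K$ inequalities*

$$x'''\ge\varepsilon\big(2-48K^2(2x-2t_nx'+t_n^2)\big),\qquad x'''\ge-\varepsilon+2\varepsilon c_n(x''-1)-\varepsilon^2c_n^2.$$

For small $\varepsilon>0$, the argument following (19) shows that along the unique optimal trajectory $x'''$ equals the largest right-hand side. Put $x''=1+\varepsilon y$. Then

$$y'=\max\Big\{\max_n\big(2-48K^2(2x-2t_nx'+t_n^2)\big),\ -1+\varepsilon\max_n(2c_ny-c_n^2)\Big\}.$$

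As $\varepsilon\to0$, we have $x\to t^2/2$, and $y$ converges in $C^1$ to the solution of

$$y'=-1+\max_n\big(3-48K^2(t-t_n)^2\big)^+,\qquad y(0)=0.$$

On the first half of each interval $[(n-1)/K,n/K]$, this solution falls from $0$ to $-1/(2K)$. On the second half, a pulse of integral $1/K$ returns it to zero.

Thus, for small $\varepsilon$, the second family of inequalities is active during each fall, apart from short intervals at its ends. The active member is the one whose $c_n$ is nearest to $y$. Each of the $K$ falls passes through all $K$ members, so $m=2K$ inequalities produce at least $K(K-1)$ switchings.

## 6. Conclusions

For scalar Mayer problems of fixed order $s$ satisfying (4), the worst case number of switchings of a regular optimal trajectory between two inequalities has exact order $m^{\lfloor s/3\rfloor}$. Any extension of the Euler-Lagrange conditions of [4] that keeps the same multipliers and covers all regular optimal trajectories must allow them on the order of $m^{\lfloor s/3\rfloor+1}$ jumps. This remains true when the optimal trajectory is unique, the domain is the whole space, and the coefficients of the state are arbitrarily small.

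We have determined the order of the total number of switchings only for $s=1,2,3,4,6$. For $s=5$ and $s\ge7$, a factor $m$ remains between our bounds.
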